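# Weight Decay at Infinite Depth: The Integer Part of the Cost Is a Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a polyhedron $\Omega\subset\mathbb R^d$ and a piecewise linear "target" $f\colon\Omega\to\mathbb R^n$, the representation cost $R_L(f)$ is the least squared parameter norm of a (leaky) ReLU network of depth $L$ computing $f$. Jacot conjectured that $R_L(f)/L$ tends to the bottleneck rank of $f$. We identify the rank that actually governs this ratio. For every $f$ and $\Omega$, all its limit points have the same integer part, namely the least Jacobian rank of a piecewise linear extension of $f$ to $\mathbb R^d$. On contractible domains this is the Jacobian rank of $f$ itself. In general it is larger by one exactly when an explicit map from $\Omega$ to a wedge of spheres is not null-homotopic.

**Keywords:** weight decay, representation cost, bottleneck rank, homotopy, piecewise linear topology

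## 1. Introduction

Deep networks trained with weight decay tend to use far fewer dimensions than their width allows. Linear networks show why. If a matrix is written as a product of $L$ factors, the least possible sum of squared Frobenius norms of the factors is $L$ times its rank, up to a bounded error [DKS21]. At large depth, a penalty on parameters therefore becomes a penalty on rank. For nonlinear maps there are several inequivalent notions of rank, and the choice among them determines which functions a very deep network regards as simple.

Low-rank effects of norm minimization in ReLU networks were established by Timor, Vardi and Shamir [TVS23] and by Jacot [Jac23a]. Jacot proved that the limiting cost per layer of a piecewise linear map lies between two integers. The lower one is the *Jacobian rank*, the largest rank of the derivative. The upper one is the *bottleneck rank*, the least $k$ for which the map factors through $\mathbb R^k$. He conjectured that the upper bound is exact, and studied finite-depth corrections in [Jac23b]. Boix-Adsera [BA25] obtained the same pair of bounds for residual networks, and Ongie and Parhi [OP26] extended the lower bound to Lipschitz functions. These results do not identify the rank being penalized when the two bounds differ.

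This paper identifies it for all piecewise linear maps on all polyhedral domains. A network that computes $f$ on $\Omega$ is also defined away from $\Omega$, and it has to pay for what it does there. Accordingly, we define the *extension rank* $\operatorname{rank}_E f$ as the least Jacobian rank of a piecewise linear $F$ through which $f$ factors as
$$\Omega\hookrightarrow\mathbb R^d\xrightarrow{\ F\ }\mathbb R^n .$$
We prove that
$$\operatorname{rank}_E f\ \le\ \liminf_{L\to\infty}\frac{R_L(f)}{L}\ \le\ \limsup_{L\to\infty}\frac{R_L(f)}{L}\ <\ \operatorname{rank}_E f+1. \tag{1}$$
No injectivity is assumed, and there is no restriction on the dimension of $\Omega$ or of its image. We also prove a version for uniform approximation of continuous maps on compact sets.

Both sides of (1) require arguments different from those of [Jac23a]. The earlier lower bound examines the derivative at a point. Ours must detect torsion in homotopy groups of spheres, which ranks of derivatives can miss, so we bound covering numbers of the entire image of a network. The earlier upper bound passes one fixed representation through a long run of identity layers. Ours changes the representation with depth, following a homotopy from a constant map to the target. A simple example shows that the bottleneck rank can be twice the extension rank, and that the fractional part allowed by (1) does occur.

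## 2. Limitations and capabilities

A **polyhedron** is a nonempty finite union of simplices in a Euclidean space. A map is **PL** if it is continuous and has finitely many affine pieces. We use standard PL topology [RS72]. In particular, PL maps into Euclidean spaces extend from subpolyhedra, so they are Lipschitz, and PL embeddings are bi-Lipschitz. We also use relative simplicial approximation [Zee64]: a continuous map of polyhedra that is PL on a subpolyhedron agrees there with a PL map between the same polyhedra.

Fix $a\in(-1,1)$ and let $\sigma(t)=\max\{t,at\}$ act coordinatewise. A **network** $\mathcal N$ of depth $L$ is a composition of affine maps $x\mapsto W_\ell x+b_\ell$, $1\le\ell\le L$, with $\sigma$ applied between consecutive ones. Widths are finite but arbitrary. Its **cost** is $\sum_\ell(\|W_\ell\|_F^2+|b_\ell|^2)$.

Throughout, $\Omega\subset\mathbb R^d$ is a polyhedron, $f\colon\Omega\to\mathbb R^n$ is PL, and $R_L(f)$ is the infimum of the costs of depth-$L$ networks that equal $f$ on $\Omega$. The **Jacobian rank** of a PL map is the dimension of its image, and we write $m=\dim f(\Omega)$. We fix a cube $Q\supset\Omega$ centered at the origin. Clipping coordinates is a PL retraction $\mathbb R^d\to Q$, so
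$$\operatorname{rank}_E f=\min\{\dim F(Q) : F\colon Q\to\mathbb R^n\text{ is PL and }F|_\Omega=f\}.$$

We first describe this number topologically. Triangulate $Y=f(\Omega)$. For $m\ge1$, collapsing the $(m-1)$-skeleton $Y^{(m-1)}$ to a point gives a wedge of $m$-spheres, and $f$ induces a map $\bar f\colon\Omega\to Y/Y^{(m-1)}$.

**Proposition 1.** *Assume that $m\ge1$. Then $\operatorname{rank}_E f=m$ if $\bar f$ is null-homotopic, and $\operatorname{rank}_E f=m+1$ otherwise.*

*Proof.* Clearly $\operatorname{rank}_E f\ge m$. Suppose that $f$ is null-homotopic as a map into a polyhedron $Y'\supset Y$. By homotopy extension and relative simplicial approximation, $f$ has a PL extension $Q\to Y'$. Composing with a PL map $Y'\to\mathbb R^n$ that fixes $Y$ gives $\operatorname{rank}_E f\le\dim Y'$.

Taking $Y'$ to be the cone on $Y$ gives $\operatorname{rank}_E f\le m+1$. If $\bar f$ is null-homotopic, take $Y'=Y\cup\operatorname{cone}(Y^{(m-1)})$ instead. This has dimension $m$, and its quotient map onto $Y/Y^{(m-1)}$ is a homotopy equivalence.

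Conversely, let $F$ extend $f$ with $\dim F(Q)=m$. Inside each $m$-simplex of $Y$, choose a small open $m$-disc that is also open in $F(Q)$. Collapsing the complement of these discs maps $F(Q)$ to a wedge of spheres, and the restriction to $Y$ is homotopic to the quotient map. Thus $\bar f$ factors through $Q$ up to homotopy. ∎

### 2.1. Limitations

Our first theorem says that the cost per layer bounds the box dimension of the image of a network at scale $e^{-L/2}$. It is a nonsmooth counterpart of the Douady–Oesterlé estimate [DO80]. To avoid losing a constant factor in every layer, we count points with a Gaussian kernel. The behavior of this count under contractions is the order-two case of the entropic Kneser–Poulsen inequality [AAL+23].

**Theorem 1.** *There is $C=C(Q,n)$ such that, for any network $\mathcal N\colon\mathbb R^d\to\mathbb R^n$ of depth $L$, the set $\mathcal N(Q)$ is covered by at most*
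$$C\exp\Big(\tfrac12\sum_\ell\|W_\ell\|_F^2\Big)$$
*balls of radius $e^{-L/2}$.*

*Proof.* For a list $v=(v_1,\dots,v_M)$ of vectors, set
$$\kappa(v)=M^{-2}\sum_{i,j}e^{-|v_i-v_j|^2}.$$
Applying a $1$-Lipschitz map, such as $\sigma$ or a translation, cannot decrease $\kappa$.

Let $S$ be diagonal with entries at least $1$, and let $\gamma_S$ be the centered Gaussian density with covariance $2S^2$. Then
$$\kappa(Sv)=\int\Big|M^{-1}\sum_j e^{\mathrm i\langle\xi,v_j\rangle}\Big|^2\gamma_S(\xi)\,d\xi\ \ge\ \frac{\kappa(v)}{\det S},$$
because $\gamma_S(\xi)=\gamma_I(S^{-1}\xi)/\det S\ge\gamma_I(\xi)/\det S$.

If $W$ has singular values $s_i$, then $\sqrt e\,W$ factors as an orthogonal map, followed by $\operatorname{diag}(\max\{\sqrt e\,s_i,1\})$, followed by a $1$-Lipschitz map. Since $\max\{\sqrt e\,s,1\}\le e^{s^2/2}$,
$$\kappa(\sqrt e\,Wv)\ge e^{-\|W\|_F^2/2}\kappa(v). \tag{2}$$

Choose $x_1,\dots,x_M\in Q$ whose images form a maximal $e^{-L/2}$-separated subset of $\mathcal N(Q)$. The list $v_j=e^{L/2}\mathcal N(x_j)$ is $1$-separated in $\mathbb R^n$, so $\kappa(v)\le C_n/M$. By positive homogeneity of $\sigma$, the map $e^{L/2}\mathcal N$ is a composition of the matrices $\sqrt e\,W_\ell$, translations, and copies of $\sigma$. Hence (2) gives
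$$\kappa(v)\ge\exp\Big(-(\operatorname{diam}Q)^2-\tfrac12\sum_\ell\|W_\ell\|_F^2\Big).$$
This bounds $M$, and maximality gives the cover. ∎

Write $\mathcal H^p(S)$ for the Hausdorff content of $S$, the infimum of $\sum_i(\operatorname{diam}U_i)^p$ over countable covers of $S$. The next lemma is a known form of the Federer–Fleming projection [FF60, You18]. We include its short proof.

**Lemma 1.** *Let $\mathcal K$ be a finite simplicial complex in $\mathbb R^n$ and $p\ge1$ an integer. There is $c>0$ such that every compact $S\subset\mathcal K$ with $\mathcal H^p(S)<c$ admits a continuous map $S\to\mathcal K^{(p-1)}$ that fixes $S\cap\mathcal K^{(p-1)}$ and moves no point out of a closed simplex containing it.*

*Proof.* Suppose $S\subset\mathcal K^{(j)}$ with $j\ge p$. Fix a closed $j$-ball in the interior of each $j$-simplex. Radial projection to the boundary from a point $o$ of this ball sends a set $U\ni x$ to a set of diameter at most $C\operatorname{diam}U/|x-o|$.

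If $\mathcal H^p(S)$ is small, then $S$ occupies less than half the volume of the ball. If $j>p$, the integral of $|x-o|^{-p}$ over $o$ is bounded uniformly in $x$. Averaging therefore gives a center $o\notin S$ in each $j$-simplex for which the projection increases content by at most a constant factor. Repeat until $j=p$, where any centers outside the current set will do. ∎

**Theorem 2.** *There is $C=C(f,\Omega)$ such that $R_L(f)\ge L\operatorname{rank}_E f-C$ for all $L$.*

*Proof.* We may assume that $p=\operatorname{rank}_E f\ge1$. Triangulate a cube containing $Y=f(\Omega)$ as a complex $\mathcal K$ with $Y$ a subcomplex. Let $\pi$ be the nearest-point projection onto this cube. If $\mathcal N$ computes $f$, then $S=\pi(\mathcal N(Q))$ contains $Y$, and Theorem 1 gives
$$\mathcal H^p(S)\le C\exp\big(\tfrac12(\operatorname{cost}\mathcal N-pL)\big). \tag{3}$$
It suffices to bound the left side below by a positive constant independent of $\mathcal N$.

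If $m=p$, use $\mathcal H^p(Y)>0$. If $m<p$ and $\mathcal H^p(S)<c$, Lemma 1 turns $\pi\circ\mathcal N$ into a continuous extension $Q\to\mathcal K^{(p-1)}$ of $f$. Relative simplicial approximation makes this extension PL, contradicting the definition of $p$. ∎

**Remark 1.** Let $f\colon S^4\to S^3\subset\mathbb R^4$ be a PL map between polyhedral spheres representing the nonzero element of $\pi_4(S^3)=\mathbb Z/2$. Its extension rank is $4$, so $R_L(f)\ge4L-C$. Yet Wenger and Young [WY14] showed that every Lipschitz map $S^4\to S^3$ extends to a Lipschitz map from the $5$-ball to $\mathbb R^4$ whose derivative has rank at most $3$ almost everywhere. Thus small $4\times4$ minors of the Jacobian are by themselves no obstruction to extending $f$.

### 2.2. Capabilities of exact networks

The obstruction in Theorem 2 is the only one that affects the integer part of the cost. The proof of the following theorem occupies Section 3.

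**Theorem 3.** *For every $f$ and $\Omega$,*
$$\limsup_{L\to\infty}R_L(f)/L<\operatorname{rank}_E f+1.$$
*Moreover, $\limsup_{L\to\infty}R_L(f)/L\le m+1$ if $m\ge1$.*

Combining Theorems 2 and 3 with Proposition 1 gives our main conclusion.

**Corollary 1.** *Every limit point of $R_L(f)/L$ has integer part $\operatorname{rank}_E f$. For $m\ge1$, the following dichotomy holds:*

- *if $\bar f$ is null-homotopic, all limit points lie in $[m,m+1)$;*
- *otherwise, $R_L(f)/L\to m+1$.*

The criterion is explicit in several common situations.

**Corollary 2.** *Assume that $m\ge1$.*

1. *If $\Omega$ is contractible, for instance convex, the first alternative holds.*
2. *If $f$ is injective, the first alternative holds if and only if $H^m(\Omega;\mathbb Z)=0$.*
3. *If $f(\Omega)$ is a sphere, the first alternative holds if and only if $f\colon\Omega\to f(\Omega)$ is null-homotopic.*

*Proof.* The first statement is immediate.

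If $f$ is injective, then $\bar f$ is surjective on $H^m(\,\cdot\,;\mathbb Z)$, so it can be null-homotopic only if $H^m(\Omega;\mathbb Z)=0$. For $m\ge2$, the converse follows from the Hopf–Whitney theorem: maps from an $m$-complex to an $(m-1)$-connected space $V$ are classified by $H^m(\,\cdot\,;\pi_m(V))$ [Spa66, §8.1]. For $m=1$, vanishing means that $\Omega$ is a forest.

For the last statement, the quotient map from a triangulated sphere to the wedge has a left homotopy inverse, given by projection onto one summand. ∎

**Remark 2.** Jacot asks that a rank be integer valued, not increase under composition, be subadditive, and equal the matrix rank for affine maps on full-dimensional domains. The extension rank has all four properties, as one sees by composing and adding extensions. He also notes that his conjecture would make the limiting cost independent of the slope $a$. Corollary 1 proves this for the integer part.

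### 2.3. Capabilities of approximating networks

Let $X\subset\mathbb R^d$ be any nonempty compact set and let $g\colon X\to\mathbb R^n$ be continuous. Let $R_L^\varepsilon(g)$ be the infimum of the costs of depth-$L$ networks with $\max_X|\mathcal N-g|<\varepsilon$. Let $k(\varepsilon)$ be the least Jacobian rank of a PL map $F\colon\mathbb R^d\to\mathbb R^n$ with $\max_X|F-g|<\varepsilon$.

**Corollary 3.** *For all but at most $n$ values of $\varepsilon>0$, every limit point of $R_L^\varepsilon(g)/L$ has integer part $k(\varepsilon)$.*

*Proof.* The function $k$ is monotone with values in $\{0,\dots,n\}$, so we may assume that it is constant near $\varepsilon$. Theorem 3, applied to an optimal $F$ on a cube $Q\supset X$, shows that all limit points are less than $k(\varepsilon)+1$.

Suppose one is less than $p=k(\varepsilon)$. Triangulate a cube containing $g(X)$ with mesh less than $\delta$, and let $\pi$ be the nearest-point projection onto it. By (3), Lemma 1 applies to $\pi(\mathcal N(Q))$ for some approximating network $\mathcal N$. That lemma and simplicial approximation give a PL map from $Q$ into the $(p-1)$-skeleton that is within $\varepsilon+2\delta$ of $g$ on $X$. Hence $k(\varepsilon+2\delta)<p$, a contradiction for small $\delta$. ∎

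## 3. Proof of Theorem 3

Fix an integer $k\ge1$ and regard $k+1$ per layer as the baseline cost. We will show that a map of Jacobian rank $k$ on a cube can be amplified by a large factor $A$ while exceeding the baseline by an arbitrarily small multiple of $\log A$. A network can then begin by shrinking its input by the factor $A$. This takes order $\log A$ layers with small weights, and saves a fixed multiple of $\log A$.

### 3.1. Signals and chains

A **signal** on a polyhedron $X$ is a family of PL maps $h=h_A\colon X\to\mathbb R^N$, $A\ge1$, such that $X$ is a union of boundedly many simplices on each of which $h_A$ is affine. Here and below, dimensions, bounds and implied constants are independent of $A$. Signals are closed under tuples, sums, minima, maxima, multiplication by powers of $A$, and composition with fixed PL maps.

We write $\mathrm{id}$ for the inclusion of $X$ in its ambient space, and $g\preceq h$ if
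$$|g(x)-g(x')|\le C|h(x)-h(x')|\qquad\text{for all }x,x'\in X.$$
The following version of McShane's extension formula [McS34] will let a network pass from $h$ to $g$ at bounded cost.

**Lemma 2.** *If $g\preceq h$, then $g=\Phi_A\circ h$, where each coordinate of $\Phi_A$ is a minimum of maxima of boundedly many affine functions. These have bounded slopes and constant terms $O(\sup|g|+\sup|h|)$.*

*Proof.* We may assume that $g$ is scalar. Cover $X$ by boundedly many simplices $s$ on which both signals are affine. Put $\Phi_A=\min_s\Phi_s$, where
$$\Phi_s(y)=\min_{x\in s}\big(g(x)+C\|y-h(x)\|_1\big).$$
Then $\Phi_A\circ h=g$. By the minimax theorem,
$$\Phi_s(y)=\max_{\|\xi\|_\infty\le C}\big(\langle\xi,y\rangle+c(\xi)\big),\qquad c(\xi)=\min_{v\text{ a vertex of }s}\big(g(v)-\langle\xi,h(v)\rangle\big).$$
The regions of linearity of $c$ in the cube $\|\xi\|_\infty\le C$ have boundedly many vertices, and the maximum is attained at one of them. ∎

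A **step** consists of a **duration** $\theta>0$ and a matrix $T=\operatorname{diag}(A^{\lambda_1},\dots,A^{\lambda_N})$, where $N\ge k+1$ and $\lambda_1+\dots+\lambda_{k+1}\ge0$. We call the first $k+1$ coordinates **main** and the others **side** coordinates. The **excess** of the step is
$$\theta\Big(\sum_{i=1}^Ne^{2\lambda_i/\theta}-(k+1)\Big). \tag{4}$$
If $T$ is spread evenly over $\theta\log A$ layers, their squared weights exceed the baseline by $\log A$ times this number.

A **chain** from $h$ to $h'$ consists of signals $g_1,\dots,g_P$ and steps $T_1,\dots,T_P$ with
$$g_1\preceq h,\qquad g_{t+1}\preceq T_tg_t,\qquad h'\preceq T_Pg_P.$$
Its excess and duration are the sums over its steps. The empty chain is allowed when $h'\preceq h$. We write $h\rightsquigarrow h'$ if there are chains from $h$ to $h'$ of arbitrarily small excess.

Four rules follow from the definitions.

- **(R1)** Chains can be concatenated, multiplied by a power of $A$, and precomposed with a fixed PL map.
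- **(R2)** Substituting $A^\delta$ for $A$ gives a chain whose exponents, durations and excess are multiplied by $\delta>0$.
- **(R3)** Any signal $g$ can be carried along in additional side coordinates. Giving these sufficiently negative exponents turns a chain from $h$ to $h'$ into one from $(h,g)$ to $(h',A^{-K}g)$, for some $K$, with arbitrarily little additional excess.
- **(R4)** A single step of duration $\delta$ leads from $A^{-\delta}h$ to $h$, with excess at most $e^2(N+k+1)\delta$ if $h$ has $N$ coordinates.

### 3.2. Amplifying a collapsible polyhedron

The first construction amplifies the height of a flap attached to a $k$-dimensional polyhedron while preserving that polyhedron.

**Lemma 3.** *Let $Z$ be a polyhedron of dimension at most $k$, and let $\Delta\subset Z$ be a subpolyhedron that PL embeds in $\mathbb R^{k-1}$. Let $r\colon X\to Z$ and $u\colon X\to[0,\infty)$ be PL, with $r(x)\in\Delta$ whenever $u(x)>0$. Then $(r,A^{-K}u)\rightsquigarrow(r,u)$ for every $K>0$.*

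*Proof.* We use $k$ main coordinates for a finite-to-one map on $Z$, and one more to distinguish the points in its fibers. No single choice of the last coordinate need distinguish all of them. As in the covering trick of Kolmogorov and Ostrand [Ost65], we use many choices, only a few of which fail on any given fiber.

*Sheets.* Let $Z\subset\mathbb R^N$. Triangulate $Z$ so that $\Delta$ is a full subcomplex and an embedding $\Delta\to\mathbb R^{k-1}\times\{0\}$ is affine on its simplices. Send the remaining vertices to generic points of $\mathbb R^k$ with positive last coordinate. The resulting PL map $z\colon Z\to\mathbb R^k$ is injective on $\Delta$ and on each simplex. Its last coordinate $z_k$ is nonnegative and vanishes exactly on $\Delta$.

List the simplices as $s_1,\dots,s_M$, and choose a box $H=H_0\times[0,R]$ containing $z(Z)$. Extend $(z|_\Delta)^{-1}$ to a PL map $H_0\times\{0\}\to\mathbb R^N$. For each $i$, extend this further to a PL map $v_i\colon H\to\mathbb R^N$ with $v_i\circ z=\mathrm{id}$ on $s_i$. Thus all the $v_i$ agree on $H_0\times\{0\}$.

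Given $P\ge N$, choose linear functionals $\ell_1,\dots,\ell_P$ on $\mathbb R^N$, any $N$ of which are independent, with $|\ell_tw|\le\|w\|_\infty$. There is $\gamma\in(0,1]$ such that each $w$ satisfies $|\ell_tw|\ge\gamma\|w\|_\infty$ for all but at most $N-1$ indices $t$. Call $t$ *good* at a point of $H$ if this inequality holds there for all $w=v_i-v_j$. At each point, at most $B=M^2N$ indices are not good. Note that $B$ does not depend on $P$.

*Fiber coordinates.* Let $J>0$ and $\tau=A^{-2J}$. We define functions on $H$ recursively, starting from $d_1(i,j)=\|v_i-v_j\|_\infty$. For nonempty proper subsets $I\subset\{1,\dots,M\}$, put
$$e_t(I)=\min_{i\in I,\ j\notin I}\min\{(\ell_tv_i-\ell_tv_j)_+,\ d_t(i,j)\},$$
$$y_t(i)=\sum_{I\ni i}e_t(I),\qquad d_{t+1}(i,j)=|y_t(i)-y_t(j)|+\tau d_t(i,j).$$
These are nonnegative signals with bounded Lipschitz constants, and they vanish on $H_0\times\{0\}$. At each point of $H$, $d_t$ is a pseudometric, and
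$$|y_t(i)-y_t(j)|\le2^Md_t(i,j),\qquad d_{t+1}\le(2^M+1)d_t. \tag{5}$$

Suppose that $d_t\ge\rho d_1$ for all pairs at some point, where $0<\rho\le1$. Arrange the numbers $\ell_tv_i$ in order. If $I$ is the set of indices above a gap between consecutive distinct values, then $e_t(I)$ is at least $\rho$ times that gap. For all other $I$ it is zero. Therefore $|y_t(i)-y_t(j)|\ge\rho|\ell_t(v_i-v_j)|$. It follows that $d_{t+1}\ge\gamma\rho d_1$ if $t$ is good, while $d_{t+1}\ge\tau\rho d_1$ in any case. By induction,
$$d_{P+1}\ge\gamma^P\tau^Bd_1\quad\text{on }H. \tag{6}$$

Put $w_t(i)=(d_t(i,j))_{j=1}^M$, so that $\|w_t(i)-w_t(j)\|_\infty=d_t(i,j)$. For $x\in s_i$, define
$$h_t(x)=(z(x),y_t(i),w_t(i)),\qquad h_t'(x)=(z(x),y_t(i),\tau w_t(i)),$$
with the functions evaluated at $z(x)$. By (5), the definitions agree on intersections of simplices. We have
$$h_1\preceq\mathrm{id},\qquad h_{t+1}\preceq h_t',\qquad \tau^B\mathrm{id}\preceq h_P'. \tag{7}$$
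Indeed, for two indices $i,j$ over the same point of $H$, these comparisons follow from (5), (6) and the definition of $d_{t+1}$. For general $x\in s_i$ and $x'\in s_j$, evaluate both indices at $z(x)$ first. This changes each side by $O(|z(x)-z(x')|)$, which is controlled by the right side of each comparison.

*The flap.* Write $h_t\circ r=(z',\alpha,\beta,w)$, where $\alpha$ and $\beta$ are coordinates $k$ and $k+1$. Both are nonnegative, and both vanish where $u>0$. For a power $\mu$ of $A$, set
$$g=(z',\ \alpha-\mu u,\ \beta,\ w),\qquad T=\operatorname{diag}(I_{k-1},A,A^{-1},A^{-J}I_M).$$
Let $S$ act on coordinates $k$ and $k+1$ by
$$S(x,y)=(y_+-(-x)_+,\ x_+).$$
This Lipschitz map exchanges the two coordinates on the positive quadrant and fixes the negative $x$-axis. Checking these two sets separately gives
$$STSTg=(z',\ \alpha-A^2\mu u,\ \beta,\ \tau w).$$
The positive and negative parts of coordinate $k$ are $\alpha$ and $A^2\mu u$. So two steps with matrix $T$ lead from $(h_t\circ r,\mu u)$ to $(h_t'\circ r,A^2\mu u)$.

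With duration $\theta$, each step has excess
$$\eta=\theta\big(e^{2/\theta}+e^{-2/\theta}-2+Me^{-2J/\theta}\big),$$
which is arbitrarily small if we take first $\theta$ and then $J$ large. By (7), $2P$ such steps lead from $(r,A^{-2P}u)$ to $(A^{-2JB}r,u)$. By (R4), we then reach $(r,u)$ with additional excess at most $CJB$, where $C$ is independent of $P$.

Finally, apply (R2) with $\delta=K/(2P)$. The resulting chain leads from $(r,A^{-K}u)$ to $(r,u)$ with excess at most $K\eta+CJBK/(2P)$. Taking $P$ large completes the proof. ∎

**Lemma 4.** *Let $X$ be a polyhedron of dimension at most $k$ that collapses to a polyhedron of dimension at most $k-1$. Then $A^{-1}\mathrm{id}\rightsquigarrow\mathrm{id}$ on $X$.*

*Proof.* Attaching a cone to the smaller polyhedron embeds $X$ in a polyhedron of dimension at most $k$ that collapses to a point. So we may assume that $X$ collapses to a point, and induct on the number of elementary collapses. The case of a point is trivial.

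An elementary collapse identifies $X$ with $Z\cup(\Delta\times[0,1])$, where $\Delta=\Delta\times\{0\}$ is a PL ball of dimension at most $k-1$. Let $r$ be the projection to $Z$ and let $u$ be the height. Then $(r,u)$ is a PL embedding of $X$. The induction hypothesis and (R3) lead from $A^{-1}(r,u)$ to $(r,A^{-K}u)$, for some $K>0$, with arbitrarily small excess. Now apply Lemma 3. ∎

### 3.3. Restoring a complex from a window

Let $Y$ be a finite simplicial complex of dimension $k$. A **window** is a union of closed $k$-simplices, one in the interior of each $k$-simplex of $Y$. We show that if a window is represented at full scale, the rest of $Y$ can be restored from any smaller power of $A$.

To control biases later, call a chain **$\eta$-tame** if its excess is less than $\eta$ and all its signals $g_t$ and $T_tg_t$ are $\preceq A^\eta\mathrm{id}$.

**Lemma 5.** *For every window $D$ there is a PL map $q\colon Y\to\mathbb R^{k+1}$, vanishing outside $D$, such that for all $K\ge1$ and $\eta>0$ there is an $\eta$-tame chain from $(q,A^{-K}\mathrm{id})$ to $\mathrm{id}$.*

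*Proof.* For $t=0,1,\dots,\infty$, let $D_t$ be obtained by shrinking the simplices of $D$ about their barycenters by the factor $(1+2^{-t})/2$. For finite $t$, choose a PL map $q_t=(\varphi_t,\psi_t)$ vanishing outside $D_t$, where $\varphi_t\colon Y\to\mathbb R^k$ embeds $D_{t+1}$ and
$$\psi_t=\big(1-\Lambda_t\operatorname{dist}_\infty(\cdot,D_{t+1})\big)_+$$
for a large constant $\Lambda_t$. Set $q=q_0$.

Comparing $x'$ with a nearest point of $D_{t+1}$ shows that
$$|x-x'|\le C_t|q_t(x)-q_t(x')|\qquad\text{for }x\in D_{t+1},\ x'\in Y.$$
Consequently, for signals $g,h$ on $Y$ and a power $\mu$ of $A$,
$$g\preceq\mu\,\mathrm{id}\text{ on }Y\ \text{ and }\ g\preceq h\text{ on }Y\setminus D_{t+1}\quad\Longrightarrow\quad g\preceq(h,\mu q_t)\text{ on }Y. \tag{8}$$
In particular, $q_{t+1}\preceq q_t$.

*A chain outside the window.* The polyhedron $Y^\circ=Y\setminus\operatorname{int}D_\infty$ collapses to $Y^{(k-1)}$. Given $\eta_0>0$, Lemma 4 provides a chain on $Y^\circ$ from $A^{-1}\mathrm{id}$ to $\mathrm{id}$ of excess less than $\eta_0$. Choose $E\ge1$ so large that:

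- all its exponents have absolute value at most $E$;
- all its signals are $\preceq A^E\mathrm{id}$;
- its excess remains less than $\eta_0$ if every step receives $k+1$ spare side coordinates with exponent $-E$.

Let $0<\delta\le1$ and $\nu=A^{-E\delta}$. Apply (R2) and concatenate $\lceil K/\delta\rceil$ suitably scaled copies. This gives a chain $(g_t,T_t)_{t=1}^P$ on $Y^\circ$ from $A^{-K}\mathrm{id}$ to $\nu^3\mathrm{id}$, with $g_t\preceq\nu^2\mathrm{id}$ and all exponents at most $E\delta$ in absolute value. Its excess, including the spare coordinates, is at most $(K+1)\eta_0$.

By Lemma 2, each $g_t$ extends to a signal on $Y$ with $g_t\preceq\nu^2\mathrm{id}$. Put $g_{P+1}=\nu^3\mathrm{id}$. By (8),
$$g_1\preceq(q_0,A^{-K}\mathrm{id}),\qquad g_{t+1}\preceq(q_t,T_tg_t). \tag{9}$$

*Sharing the main coordinates.* We now pass from $(q_{t-1},g_t)$ to $(q_t,T_tg_t)$ using only the excess already allotted to $T_t$. Divide $T_t$ and its duration into $k+1$ equal steps with matrix $U=T_t^{1/(k+1)}$. This does not change the total excess.

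Let $V$ be the main block of $U$, let $\Pi$ cyclically permute the coordinates of $\mathbb R^{k+1}$, and put
$$p_j=(\Pi V)^jq_t,\qquad G_j=\big(p_j,\ U^jg_t,\ \nu^{j/(k+1)}q_{t-1}\big),\qquad 0\le j\le k+1.$$
Then $G_0\preceq(q_{t-1},g_t)$. Also $(\Pi V)^{k+1}=(\det V)I$ and $\det V\ge1$, so $(q_t,T_tg_t)\preceq G_{k+1}$.

To pass from $G_j$ to $G_{j+1}$, add $p_j$ to the main coordinates of $U^jg_t$, and place the third entry of $G_j$ in the spare coordinates. The output of the step is
$$\big((Vp_j,0)+U^{j+1}g_t,\ \ \nu^{(j+1)/(k+1)}q_{t-1}\big).$$
Its first entry equals $U^{j+1}g_t$ outside $D_t$, and $U^{j+1}g_t\preceq\nu\,\mathrm{id}$. By (8) with index $t-1$, the signal $U^{j+1}g_t$ is $\preceq$ this output. By subtraction the same holds for $Vp_j$, and hence for $G_{j+1}$.

Together with (9), this gives a chain on $Y$ from $(q,A^{-K}\mathrm{id})$ to $\nu^3\mathrm{id}$. Finish with (R4). The total excess is at most $(K+1)\eta_0+CE\delta$, where $C$ depends only on $Y$, and all signals are $\preceq A^{E\delta}\mathrm{id}$. Choose first $\eta_0$ and then $\delta$ small. ∎

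### 3.4. Following a homotopy

Lemma 5 allows us to replace a map by any other that agrees with it over a window. Using two windows, we can traverse an entire homotopy.

**Lemma 6.** *Let $F\colon Q\to\mathbb R^n$ be PL with $\dim F(Q)=k$. For every $\eta>0$ there is an $\eta$-tame chain on $Q$ from $A^{-1}\mathrm{id}$ to $F$.*

*Proof.* Triangulate $Y=F(Q)$ and choose disjoint windows $D,D'$. Let $\varepsilon>0$ be so small that $F$ maps subsets of $Q$ of diameter at most $4\varepsilon$ to sets of diameter less than $\operatorname{dist}(D,D')$.

Triangulate $Q$ with mesh less than $\varepsilon$, and choose an integer $J>\operatorname{diam}Q/\varepsilon$. Start with every vertex $v$ mapped to $0$. In round $j=1,\dots,J$, move the images of the vertices, one at a time, from $(j-1)v/J$ to $jv/J$. Affine extension gives PL maps $\rho_0=0,\rho_1,\dots,\rho_M=\mathrm{id}$ from $Q$ to itself. Consecutive maps agree outside the star of one vertex $v$, and both send that star into the ball of radius $2\varepsilon$ about $jv/J$.

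Put $F_i=F\circ\rho_i$. The image under $F$ of this ball in $Q$ misses at least one of $D,D'$. The map $q$ that Lemma 5 associates with this window satisfies $q\circ F_{i+1}=q\circ F_i$. Hence, for every $K\ge1$,
$$\big(q\circ F_{i+1},\ A^{-K}F_{i+1},\ A^{-K}\mathrm{id}\big)\preceq\big(F_i,\ A^{-K}\mathrm{id}\big).$$
Precompose the chain of Lemma 5 with $F_{i+1}$, and carry the last entry by (R3). This gives an $(\eta/M)$-tame chain from $(F_i,A^{-K}\mathrm{id})$ to $(F_{i+1},A^{-K'}\mathrm{id})$ for some $K'\ge K$.

Since $F_0$ is constant, $(F_0,A^{-1}\mathrm{id})\preceq A^{-1}\mathrm{id}$. Concatenating the $M$ chains proves the lemma. The growth of $K$ is harmless because Lemma 5 holds for every $K$. ∎

### 3.5. From chains to networks

We now prove the two assertions of Theorem 3.

*Proof of the strict inequality.* If $\operatorname{rank}_E f=0$, then $f$ is constant and $R_L(f)$ is bounded. Otherwise let $k=\operatorname{rank}_E f$, and let $F$ extend $f$ to $Q$ with $\dim F(Q)=k$.

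Multiply the chain of Lemma 6 by $A^{-2\eta}$. It now leads from $A^{-1-2\eta}\mathrm{id}$ to $A^{-2\eta}F$, and all its signals are $\preceq A^{-\eta}\mathrm{id}$. Append a step (R4) leading to $F$.

Prepend the matrix $A^{-1-2\eta}I_d$ with duration $\theta_0=(1+2\eta)/d$. This is not a step in our sense, but formula (4) assigns it the excess
$$\theta_0\big(de^{-2d}-(k+1)\big)\le-k/d.$$
The remaining excess is at most $\eta+2e^2(n+k+1)\eta$. Fix $\eta$ so that the total excess is $-c<0$, and let $\Theta$ be the total duration.

Given a large $L$, set $\log A=L/\Theta$. Translate the signals so that they vanish at the origin, and restore $F(0)$ with the last bias. For the moment, allow neurons with the identity activation.

Realize each comparison $\preceq$ by Lemma 2. Since
$$t_+=\frac{\sigma(t)+a\sigma(-t)}{1-a^2},$$
minima and maxima of boundedly many numbers are computed by fixed networks. All signals are bounded, so these comparisons together take $O(1)$ layers and cost $O(1)$.

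Realize each diagonal matrix $T$ of duration $\theta$ by $b=\theta\log A+O(1)$ layers with matrix $T^{1/b}$. Choose the integers $b$ so that the total depth is exactly $L$. The squared weights used for $T$ sum to
$$\theta\log A\sum_ie^{2\lambda_i/\theta}+O(1).$$
The sum of all squared weights is therefore $(k+1-c/\Theta)L+O(1)$.

It remains to remove the identity activations. If the input $t$ of such a neuron satisfies $|t|\le\beta$, use $\sigma(t+\beta)=t+\beta$ and cancel the shift in the next bias. This changes no weights, and since widths and weights are bounded, it contributes $O(\beta)$ to the biases. In the initial contraction and the final amplification, the bounds $\beta$ form bounded geometric progressions with ratios bounded away from $1$. In all other diagonal layers, $\beta=O(A^{-\eta})$. The squared biases therefore sum to $O(1)+O(LA^{-2\eta})=O(1)$. Thus
$$R_L(f)\le(k+1-c/\Theta)L+O(1).\qquad∎$$

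*Proof of the bound $m+1$.* Take $k=m$ and $Y=f(\Omega)$. Apply Lemma 5 with $K=1$ and $\eta<1$.

The chain increases the distance between two points outside the window from order $A^{-1}$ to order at least $1$. Hence the largest exponents of its steps sum to at least $1$. A step with largest exponent $\lambda$ has excess at least $2\lambda-k\theta$, so the total duration is at least $(2-\eta)/k\ge1/k$.

Precompose the chain with $f$, so that it starts from a signal $\preceq\mathrm{id}$ on $\Omega$. Realize it as above, using a base point in $\Omega$ and the initial matrix $A^{-2\eta}I_d$ with duration $2\eta/d$. The total excess is at most $\eta+2e^2(n+k+1)\eta$, and the total duration is at least $1/k$. Letting $\eta\to0$ gives $\limsup R_L(f)/L\le k+1$. ∎

## 4. A simple example

Consider the margin map of a three-class classifier,
$$\mu\colon[-1,1]^3\to\mathbb R^3,\qquad \mu(x)_i=\big(x_i-\max_{j\ne i}x_j\big)_+ .$$
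It records the winning class and its lead. Its image is a tripod in the positive coordinate axes, and $\mu(te_i)=te_i$ for $0\le t\le1$.

### 4.1. The bottleneck rank

Let $f$ apply $\mu$ to each of $m$ blocks of coordinates in $[-1,1]^{3m}$. By Corollary 2, all limit points of $R_L(f)/L$ lie in $[m,m+1)$.

The bottleneck rank of $f$, however, is $2m$. It is at most $2m$ because $\mu$ depends only on differences of coordinates. For the reverse inequality, we apply the Borsuk–Ulam theorem to a putative encoder, as in [KS25, Thm 1].

If $\mu(x)=\mu(-x)$, then both vanish. The two largest entries of $x$ are then equal, and so are the two smallest, so all three coincide. Thus $f$ distinguishes antipodal points on the unit sphere $S^{2m-1}$ of the subspace where each block sums to zero. Every continuous map from this sphere to $\mathbb R^{2m-1}$ identifies an antipodal pair, so $f$ cannot factor through $\mathbb R^{2m-1}$. Hence the conjecture of [Jac23a] fails on a cube for every $m\ge1$.

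### 4.2. The fractional part

We show that $R_L(\mu)\ge3\cdot2^{-2/3}L>1.88L$. Since all limit points are less than $2$, the words "integer part" cannot be removed from Corollary 1.

For three vectors, let $\Psi$ be the minimum of $|u|\,|v|\operatorname{dist}(w,\mathbb R_{\ge0}v)$ over their orderings $(u,v,w)$. Equivalently, $\Psi=|u||v||w|\sin(\min\{\alpha,\pi/2\})$, where $\alpha$ is the smallest angle between them. The first expression shows that positively homogeneous $1$-Lipschitz maps do not increase $\Psi$.

A matrix $W$ with singular values $s_1\ge s_2\ge\cdots$ multiplies $\Psi$ by at most $s_1^2s_2$. To see this, we may assume by polar decomposition and continuity that $\Psi>0$ and $W=e^S$, with $S$ symmetric and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. It suffices to bound the upper right derivative of $\log\Psi$ along $e^{tS}$ by $2\lambda_1+\lambda_2$.

- If $\alpha<\pi/2$, then $\Psi=|u||v\wedge w|$ for some ordering, and this expression bounds $\Psi$ from above nearby. Its logarithmic derivative is at most $\lambda_1+(\lambda_1+\lambda_2)$.
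- Otherwise $\Psi$ equals its upper bound $|u||v||w|$. The logarithmic derivative of this bound is $\operatorname{tr}(SG)$, where $G$ is the sum of the orthogonal projections onto the three lines. The Gram matrix of the unit vectors is $I-B$, with $B$ entrywise nonnegative. Since $I-B$ is positive semidefinite, the Perron–Frobenius theorem gives $\|B\|\le1$. Hence $\|G\|\le2$ and $\operatorname{tr}G=3$, so $\operatorname{tr}(SG)\le2\lambda_1+\lambda_2$.

Now follow the one-sided derivatives at $0$ in the directions $e_1,e_2,e_3$ through a network computing $\mu$. They are transformed by the matrices $W_\ell$ and by directional derivatives of $\sigma$, which are positively homogeneous and $1$-Lipschitz. They start and end at $e_1,e_2,e_3$, so $\prod_\ell s_1(W_\ell)^2s_2(W_\ell)\ge1$. The claim follows from $s_1^2+s_2^2\ge3\cdot2^{-2/3}(s_1^2s_2)^{2/3}$ and the inequality of arithmetic and geometric means.

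## 5. Conclusions and Discussion

We have determined the integer part of the infinite-depth representation cost for every piecewise linear map on every polyhedral domain. It is the least Jacobian rank of an extension of the map to the whole input space. On contractible domains it is simply the dimension of the image. On other domains it exceeds that dimension by one exactly when the homotopy class of Proposition 1 is nontrivial, and in that case the limit exists and is an integer.

This separates two kinds of topological obstruction. Obstructions to embedding a representation in Euclidean space can double the width of the narrowest possible layer, but they do not change the integer part of the cost. Obstructions to extending the target do change it, even when they are torsion classes.

Several questions remain. When $\bar f$ is null-homotopic, we have not determined the fractional part of the cost, nor proved that $R_L(f)/L$ converges. The gap in Theorem 3 depends on the target, and our construction gives no useful lower bound on it. Finally, our results concern networks of least norm. Whether gradient methods find the changing representations used here is a separate problem.
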